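# 2-Rectifications Are Not Always Enough: Short Proofs for Wasserstein Convergence and Non-Straightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flow (RF) generates data by following an ODE, and it is cheap to simulate when its trajectories are nearly straight. Roy, Bansal, Sarkar and Rinaldo state two main theorems about it: a Wasserstein bound for the Euler sampler, and the claim that two rectifications give a straight flow under mild regularity conditions. This paper treats both. 1) We prove the Wasserstein bound at full strength from a single recursion, with a smaller constant and a smaller straightness parameter. 2) The straightness theorem cannot be proved as stated, because it is false, as Pham, Roy, Rinaldo and Sarkar first showed in 2026. We give a much shorter disproof, together with a necessary and sufficient condition for straightness. Our counterexample is a logarithmic spiral perturbation of the standard Gaussian, for which the linearized flow is solved exactly by a power function. It works in every dimension $d\ge2$, and its density ratio to the Gaussian can be made uniformly close to one.

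## 1 Introduction

Diffusion and flow models turn noise into data by integrating a differential equation, and curved trajectories make this integration expensive. Rectified flow (Liu et al., 2023) addresses the problem by repeatedly refitting the velocity to the segments that join the endpoints of the previous flow. Experiments suggest that two rounds often suffice (Lee et al., 2024).

Roy et al. (2024) proposed an explanation in two parts. Their Theorem 3.5 bounds the sampling error by the acceleration of the flow. Their Theorem 4.5, which gives their paper its title, asserts that the second flow is straight. A revised version (Bansal et al., 2026) keeps the first theorem, but adds a monotonicity hypothesis to the second. Pierret et al. (2026) showed that monotonicity can fail.

The closest work to ours is Pham et al. (2026), who showed that straightness itself can fail. They also found sharp sufficient conditions for it: a condition number below $e^{4\pi}$ for smooth strongly log-concave targets, and squared distances between means below $16\pi\sigma^2$ for Gaussian mixtures with common covariance $\sigma^2I_d$. Their mixture counterexample satisfies the hypotheses of Theorem 4.5. Hence that theorem has no proof, and what can be simplified is its refutation. Our contributions are as follows.

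- *Wasserstein convergence from one recursion*: We prove Theorem 3.5 of Roy et al. under its original hypotheses. The original proof tracks the squared error, which leads to an interpolating process, a weighted Young inequality, an integrating factor and two cases for the Lipschitz constant. Tracking the $L^2$ norm removes all four.

- *Non-straightness from one exact solution*: We refute Theorem 4.5 with a Gaussian integral, an explicit solution of a planar linear ODE, and the intermediate value and inverse function theorems. No limit of flows has to be controlled. Along the way we identify exactly which hypothesis the original argument lacks.

Section 2 fixes the setting and recalls the two statements. Sections 3 and 4 present our results, and Section 5 discusses their limits. Complete proofs are in the Appendix. They invoke no lemma of Roy et al. or Pham et al.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$ for a random vector $U$, and $W_2$ for the 2-Wasserstein distance. The symbol $\nabla$ denotes a gradient or a real Jacobian. We identify $\mathbb R^2$ with $\mathbb C$, and put $\sigma^w=e^{w\log\sigma}$ for $\sigma>0$ and $w\in\mathbb C$.

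## 2 Background and Preliminaries

### 2.1 Rectified flow

Let $(X_0,X_1)$ be a coupling of $N(0,I_d)$ and a target $\rho_1$. Set
$$X_t=(1-t)X_0+tX_1,\qquad \rho_t=\mathrm{Law}(X_t),\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x].$$
The rectified flow solves
$$\dot Z_t=v_t(Z_t),\qquad Z_0\sim N(0,I_d), \tag{1}$$
and $(Z_0,Z_1)$ is the rectified coupling. We write $Z_t(z)$ for the solution started at $z$. When $v$ is locally bounded and (1) has a unique solution, $\mathrm{Law}(Z_t)=\rho_t$ for all $t$ (Liu et al., 2023). As in Roy et al., this identity is part of the setting.

**Definition 2.1.** *A coupling $(Z_0,Z_1)$ is straight if, for almost every $t\in[0,1]$,*
$$\mathbb E[Z_1-Z_0\mid (1-t)Z_0+tZ_1]=Z_1-Z_0\quad\text{almost surely.}$$

To say that two rectifications give a straight flow means that the first rectified coupling is straight.

Given an estimate $\widehat v$ of the velocity and the grid $t_i=i/T$, the Euler sampler is
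$$\widehat Y_{t_{i+1}}=\widehat Y_{t_i}+\tfrac1T\,\widehat v_{t_i}(\widehat Y_{t_i}),\qquad \widehat Y_0\sim N(0,I_d). \tag{2}$$
Its output law is $\widehat\rho_{\rm data}=\mathrm{Law}(\widehat Y_1)$. If $\widehat v$ is random, we condition on it throughout. The average and piecewise straightness parameters of Roy et al. are
$$\gamma_1=\int_0^1\mathbb E\|\ddot Z_t\|^2\,dt,\qquad \gamma_{2,T}=\max_{0\le i<T}\;T\int_{t_i}^{t_{i+1}}\mathbb E\|\ddot Z_t\|^2\,dt.$$

### 2.2 The two statements

**Assumption 2.2.** *The field $v$ is differentiable in $(x,t)$, and at every grid time $t_i$:*

(a) *(Estimation error)* $\mathbb E\|v_{t_i}(X_{t_i})-\widehat v_{t_i}(X_{t_i})\|^2\le\varepsilon_{\rm vl}^2$.

(b) *(Lipschitz condition)* $\widehat v_{t_i}$ *is $\widehat L$-Lipschitz.*

**Statement A** (Roy et al., Theorem 3.5). *Under Assumption 2.2,*
$$W_2^2(\widehat\rho_{\rm data},\rho_1)\le\frac{27e^{4\widehat L}}{\max\{\widehat L^2,1\}}\Big(\frac{\gamma_{2,T}}{T^2}+\varepsilon_{\rm vl}^2\Big).$$

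**Assumption 2.3.** *We have $\mathbb E\|X_1\|<\infty$. Moreover, there is a nonnegative function $h$, locally Lipschitz or strictly increasing, such that $\int_{u_0}^\infty du/h(u)>1$ for every $u_0>0$, and*
$$\langle Z_t(z),v_t(Z_t(z))\rangle\le h(\|Z_t(z)\|^2)\quad\text{for all }z\in\mathbb R^d,\ t\in[0,1].$$

**Statement B** (Roy et al., Theorem 4.5; false for $d\ge2$). *If $X_0$ and $X_1$ are independent and Assumption 2.3 holds, then the rectified coupling is straight.*

## 3 Main Result on Wasserstein Convergence

Our first theorem contains Statement A.

**Theorem 3.1.** *Under Assumption 2.2,*
$$W_2(\widehat\rho_{\rm data},\rho_1)\le e^{\widehat L}\Big(\frac{\sqrt{\gamma_1}}{T}+\varepsilon_{\rm vl}\Big).$$
*In particular, Statement A holds with $27$ replaced by $2$.*

Thus the average parameter $\gamma_1$ already gives the rate $T^{-2}$ for $W_2^2$. Corollary 3.6 of Roy et al. gives only $T^{-1}$ in terms of this parameter.

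The proof is in Appendix A.1. It is the classical accumulation of local Euler errors (Hairer et al., 1993, Section II.3), carried out in $L^2$, and we claim no novelty for the method. Roy et al. (2026, Appendix B.2.1) follow the original route through interpolation and Young's inequality. Related Euler bounds under regularity hypotheses on the field appear in Stéphanovitch (2026) and in arXiv:2612.19301 (Appendix F.1).

## 4 One Rectification Need Not Lead to a Straight Coupling

### 4.1 A general criterion for straightness

For a $\mathcal C^1$ map $M:\mathbb R^d\to\mathbb R^d$, let
$$H_t(z)=(1-t)z+tM(z).$$
The case of interest is the endpoint map $M(z)=Z_1(z)$.

**Definition 4.1.** *A regular collision consists of a time $t\in(0,1)$ and points $a\ne b$ such that $H_t(a)=H_t(b)$ and $\nabla H_t(a)$ is invertible.*

**Proposition 4.2.** *Let $M$ be $\mathcal C^1$, let $Z_0\sim N(0,I_d)$, and suppose $\mathbb E\|M(Z_0)\|<\infty$. Then $(Z_0,M(Z_0))$ is straight if and only if there is no regular collision.*

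The proof is in Appendix A.2.1. In our argument this criterion takes the place of Proposition 4.1 of Pham et al.

The criterion also locates the gap in the original proof. Roy et al. observe that $H_t$ is locally invertible almost everywhere. Their display (A.15) then sets the error of the conditional expectation to zero on each neighborhood of invertibility. However, that conditional expectation averages over all preimages, including those outside the neighborhood. For $\mathcal C^1$ endpoint maps, the absence of regular collisions is exactly the missing hypothesis. It is automatic for $d=1$, where the endpoint map is nondecreasing and straightness was known to Liu et al. (2023).

### 4.2 An example with a spiral target

We now state the main result of this section.

**Theorem 4.3.** *For every $d\ge2$ and $\varepsilon\in(0,1)$, there is a target $\rho_1$ on $\mathbb R^d$ such that, starting from the independent coupling:*

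(a) *$\rho_1$ has a smooth density whose ratio to the standard Gaussian density lies in $[1-\varepsilon,1+\varepsilon]$;*

(b) *$v$ is smooth on $\mathbb R^d\times[0,1]$ and Lipschitz in $x$ uniformly in $t$, and Assumption 2.3 holds;*

(c) *the rectified coupling is not straight.*

This refutes Statement B. It also refutes Theorem 4.3 of Roy et al., which draws the same conclusion from a finite first moment, a $\mathcal C^{1,1}$ velocity and non-explosion.

*Proof sketch.* In the plane, multiply the Gaussian density by a smoothed version of
$$1+\varepsilon\cos\big(2\arg y+2\omega\log|y|\big).$$
At scale $\sigma$, this function favors the axis at angle $-\omega\log\sigma$. The flow resolves smaller scales as time passes, so the favored axis turns, and a tangent vector at the origin turns with it. We choose the smoothing to make this rotation exactly $2\pi$. Distant trajectories hardly turn, so some trajectory in between turns by exactly $\pi$. The segment joining its endpoints passes through the stationary trajectory at the origin, which is a regular collision. The full proof is in Appendix A.2.2.

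**Comparison with earlier work.** Pham et al. identify rotation by $\pi$ as the obstruction to straightness, and they too work along a distinguished trajectory. Their mixture example tunes the weights so that the posterior concentrates on successive pairs of components (their Appendices C, E and H). Their log-concave example uses a zero-temperature limit (Appendices D and G). Our simplification is to choose a pattern that is invariant under a combined dilation and rotation. The linearized equation is then exactly solvable, and there are no approximation errors to estimate.

The other ingredients are classical. The posterior mean is computed by Tweedie's formula, and the rescaled flow is a time change of the reverse heat flow of Kim and Milman (2012). The linear equation is solved by the usual device of a rotating frame. That small strains can accumulate into a large rotation along a logarithmic spiral is familiar from John (1961).

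## 5 Discussion and Future Works

Statement A holds in a stronger form, while Statement B fails in every dimension above one. Even uniform closeness of the density ratio to one does not rescue it.

Our example does not recover the sharp thresholds of Pham et al., and we do not claim that it is log-concave or a finite Gaussian mixture. Its finest scale is exponentially small in $1/\varepsilon$, so it is compatible with the near-straightness seen in experiments. A natural next question is how large the defect in Definition 2.1 can be after one rectification.

# Appendix

## A.1 Proof of Theorem 3.1

We may assume $\gamma_1<\infty$. Then, almost surely, $\dot Z_t=v_t(Z_t)$ is everywhere differentiable with an integrable derivative, so it is absolutely continuous (Rudin, 1987, Theorem 7.21). Taylor's formula gives
$$Z_{t_{i+1}}=Z_{t_i}+\tfrac1T\,v_{t_i}(Z_{t_i})+\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\,\ddot Z_s\,ds.$$
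Take $\widehat Y_0=Z_0$ and put $\delta_i=\|Z_{t_i}-\widehat Y_{t_i}\|_{L^2}$. Subtract (2), and add and subtract $\frac1T\widehat v_{t_i}(Z_{t_i})$. Since $Z_{t_i}\sim\rho_{t_i}$, Minkowski's inequality and Assumption 2.2 give
$$\delta_{i+1}\le\Big(1+\frac{\widehat L}{T}\Big)\delta_i+\frac{\varepsilon_{\rm vl}}T+\frac1T\int_{t_i}^{t_{i+1}}\|\ddot Z_s\|_{L^2}\,ds.$$
We have $\delta_0=0$, and each added term is amplified by at most $(1+\widehat L/T)^T\le e^{\widehat L}$. Summing and applying Cauchy–Schwarz,
$$W_2(\widehat\rho_{\rm data},\rho_1)\le\delta_T\le e^{\widehat L}\Big(\varepsilon_{\rm vl}+\frac1T\int_0^1\|\ddot Z_s\|_{L^2}\,ds\Big)\le e^{\widehat L}\Big(\varepsilon_{\rm vl}+\frac{\sqrt{\gamma_1}}T\Big).$$
For Statement A, square this bound and use $(x+y)^2\le2x^2+2y^2$, $\max\{\widehat L,1\}\le e^{\widehat L}$ and $\gamma_1\le\gamma_{2,T}$. The last inequality holds because $\gamma_1$ is the average of the $T$ numbers whose maximum is $\gamma_{2,T}$. $\square$

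## A.2 Proofs of Section 4

### A.2.1 Proof of Proposition 4.2

We start from an observation also used by Roy et al. For fixed $z$, the function $t\mapsto\det\nabla H_t(z)$ is a polynomial equal to $1$ at $t=0$. Hence
$$\text{for each }z,\ \nabla H_t(z)\text{ is invertible for all but finitely many }t. \tag{A.1}$$

*No regular collision implies straightness.* For $t\in(0,1)$, the map $H_t$ is injective on the open set $\{\det\nabla H_t\ne0\}$. Its inverse there is continuous by the inverse function theorem. By (A.1) and Fubini's theorem, this set has full measure for almost every $t$. For such $t$, the variable $Z_0$ is almost surely a measurable function of $H_t(Z_0)$, which gives straightness.

*A regular collision prevents straightness.* Let $(t_*,a,b)$ be a regular collision. Define $\Psi(t,z)=(t,H_t(z))$ on $(0,1)\times\mathbb R^d$; its Jacobian determinant is $\det\nabla H_t(z)$. By the inverse function theorem, $(t_*,a)$ has a neighborhood $U$ such that $\Psi(U)$ is open and $(t_*,b)\notin\overline U$. Then
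$$V=\Psi^{-1}(\Psi(U))\setminus\overline U$$
is an open neighborhood of $(t_*,b)$. By (A.1), it contains a point where $\nabla\Psi$ is invertible. Thus $\Psi(V)$ contains a product $I\times B$ of an open interval and an open ball. Since $\Psi(V)\subset\Psi(U)$ and $U\cap V=\emptyset$, every point of $B$ has at least two preimages under $H_t$ for each $t\in I$.

If the coupling were straight, there would be a time $t\in I$, a function $w$ and a Lebesgue-null set $N$ such that $M(z)-z=w(H_t(z))$ for $z\notin N$. Then $z=H_t(z)-t\,w(H_t(z))$ outside $N$, so $H_t$ is injective outside $N$. This forces $B\subset H_t(N)$, which is impossible because $\mathcal C^1$ maps send null sets to null sets. $\square$

### A.2.2 Proof of Theorem 4.3

First let $d=2$. Let $\xi\sim N(0,I_2)$, with density $\phi$.

**The target.** Put $\beta=\frac\varepsilon4\,\mathbb E|\xi|^{2-2i\omega}$. By dominated convergence, $\beta\to\varepsilon/2$ as $\omega\to0$, so we can fix $\omega$ with $0<\omega<|\beta|$. Define
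$$f(y)=1+\varepsilon\cos\big(2\arg y+2\omega\log|y|\big)\quad(y\ne0),$$
and, for $\sigma>0$,
$$F_\sigma(y)=\mathbb Ef(y+\sigma\xi),\qquad g_\sigma=\nabla\log F_\sigma.$$
The target is
$$\rho_1(dy)=F_\eta(y)\,\phi(y)\,dy,\qquad \eta=(e^{4\pi/\omega}-1)^{-1/2}.$$

The function $f$ is even and has mean $1$ on every circle about the origin. Hence $F_\sigma(0)=1$ and $g_\sigma(0)=0$. The mass of $\rho_1$ is $F_{\sqrt{1+\eta^2}}(0)=1$. Also, $F_\sigma(y)$ is smooth in $(\sigma,y)$ and lies in $[1-\varepsilon,1+\varepsilon]$, which proves (a). Differentiating the Gaussian kernel shows that $g_\sigma$ and $\nabla g_\sigma$ are bounded by a constant $C$, uniformly for $\sigma\ge\eta$.

**The velocity.** Put
$$c_t=\sqrt{t^2+(1-t)^2},\qquad r_t=t/c_t,\qquad \sigma_t=\sqrt{1+\eta^2-r_t^2}.$$
For $t<1$, the density of $X_1$ given $X_t=x$ is proportional to
$$F_\eta(y)\,\phi(y)\,\phi\Big(\frac{x-ty}{1-t}\Big)\ \propto\ F_\eta(y)\,\phi\Big(\frac{y-m}{\tau}\Big),\qquad m=\frac{tx}{c_t^2},\quad \tau=\frac{1-t}{c_t}.$$
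Since $\eta^2+\tau^2=\sigma_t^2$, the integral of the right side over $y$ is $\tau^2F_{\sigma_t}(m)$. Differentiating this integral in $m$ gives $\mathbb E[X_1\mid X_t=x]=m+\tau^2g_{\sigma_t}(m)$. Therefore
$$v_t(x)=\frac{\mathbb E[X_1\mid X_t=x]-x}{1-t}=\frac{2t-1}{c_t^2}\,x+\frac{1-t}{c_t^2}\,g_{\sigma_t}\Big(\frac{tx}{c_t^2}\Big). \tag{A.2}$$
The last expression is also valid at $t=1$, where $v_1(x)=x$.

As $c_t^2\ge\frac12$ and $\sigma_t\ge\eta$, this field is smooth and uniformly Lipschitz. Moreover,
$$\langle x,v_t(x)\rangle\le2|x|^2+2C|x|\le3|x|^2+C^2.$$
Together with (a), this gives Assumption 2.3 with $h(u)=3u+C^2$, and proves (b). In particular, trajectories exist on $[0,1]$, never meet, and depend smoothly on their starting points.

Since $\dot c_t/c_t=(2t-1)/c_t^2$ and $\dot r_t=(1-t)/c_t^3$, equation (A.2) shows that the rescaled flow $Q_t(z)=Z_t(z)/c_t$ satisfies
$$\dot Q_t=\dot r_t\,g_{\sigma_t}(r_tQ_t),\qquad Q_0(z)=z,\qquad Q_1(z)=Z_1(z)=:M(z). \tag{A.3}$$
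Thus $Q_t(0)=0$. Because $r_t$ increases from $0$ to $1$, we also have $|Q_t(z)-z|\le C$.

**A full turn at the origin.** For $u\in\mathbb C$, we have $\xi\langle\xi,u\rangle=\frac12(|\xi|^2u+\xi^2\bar u)$. Using $F_\sigma(0)=1$ and $\nabla F_\sigma(0)=0$, and differentiating the Gaussian kernel twice,
$$\nabla g_\sigma(0)\,u=\nabla^2F_\sigma(0)\,u=\sigma^{-2}\,\mathbb E\Big[f(\sigma\xi)\Big(\big(\tfrac12|\xi|^2-1\big)u+\tfrac12\xi^2\bar u\Big)\Big].$$
Average first over $\arg\xi$. The term in $u$ contributes $\mathbb E[\frac12|\xi|^2-1]\,u=0$. The angular average of $f(\sigma\xi)\xi^2$ is $\frac\varepsilon2|\xi|^2(\sigma|\xi|)^{-2i\omega}$. Hence
$$\nabla g_\sigma(0)\,u=\beta\,\sigma^{-2-2i\omega}\,\bar u.$$
Since $r_t\dot r_t=-\sigma_t\dot\sigma_t$, the linearization of (A.3) at the origin is
$$\dot u_t=-\beta\,\dot\sigma_t\,\sigma_t^{-1-2i\omega}\,\bar u_t,\qquad\text{where }u_t=\nabla Q_t(0)\,u_0. \tag{A.4}$$

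Let $\lambda$ be either of the two real numbers $\pm\sqrt{|\beta|^2-\omega^2}$. Then $|\lambda+i\omega|=|\beta|$, so there is a unit complex number $p$ with $(\lambda+i\omega)p=\beta\bar p$. By substitution,
$$u_t=p\,\sigma_t^{-\lambda-i\omega} \tag{A.5}$$
solves (A.4). Our choice of $\eta$ gives $\sigma_0/\sigma_1=e^{2\pi/\omega}$. Hence the argument of $u_t$ increases by exactly $2\pi$ on $[0,1]$, and $u_1=e^{2\pi\lambda/\omega}u_0$.

The two choices of $\lambda$ give two distinct positive eigenvalues of $\nabla M(0)$. Consequently $\nabla H_t(0)=(1-t)I_2+t\nabla M(0)$ is invertible for every $t\in[0,1]$.

**A half turn elsewhere.** Fix one solution (A.5), and set
$$D(s,t)=Q_t(su_0)/s\quad(s>0),\qquad D(0,t)=u_t.$$
The function $D$ is continuous on $[0,\infty)\times[0,1]$, because $Q$ is smooth and $Q_t(0)=0$. It never vanishes, because $u_t\ne0$ and trajectories do not meet. Its domain is convex, so it has a continuous argument. Let
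$$\alpha(s)=\arg D(s,1)-\arg D(s,0).$$

We have shown that $\alpha(0)=2\pi$. For large $s$, we have $D(s,0)=u_0$ and $|D(s,t)-u_0|\le C/s<|u_0|$ for all $t$, so $|\alpha(s)|<\pi/2$. By the intermediate value theorem, $\alpha(s)=\pi$ for some $s>0$.

The point $b=su_0\ne0$ therefore satisfies $M(b)=-\kappa b$ for some $\kappa>0$. At $t_*=1/(1+\kappa)$,
$$H_{t_*}(b)=0=H_{t_*}(0).$$
Since $\nabla H_{t_*}(0)$ is invertible, this is a regular collision, and Proposition 4.2 gives (c).

**Higher dimensions.** For $d>2$, take the target $\rho_1\otimes N(0,I_{d-2})$. By independence, the velocity splits into two blocks. On the second block it is $(2t-1)x/c_t^2$, whose endpoint map is the identity. Properties (a) and (b) persist, and $(0,0)$ and $(b,0)$ still form a regular collision at time $t_*$. $\square$
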